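# How Many Answers Can We Get from Result-Bounded Data Interfaces?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A result-bounded access method returns at most $k$ of the tuples that match a call. Amarilli and Benedikt showed that, under tuple-generating dependencies (TGDs), the value of $k$ has no effect on whether a conjunctive query can be answered completely. We ask how many answers a monotone plan can guarantee, as needed for a `LIMIT` clause. We call this number the *yield*, and study it for constant-free queries as a function of a bound $k$ shared by all bounded methods.

Under TGDs, a finite yield is eventually constant or grows polynomially. For frontier-guarded TGDs, deciding whether it is bounded is 2EXPTIME-complete. If in addition the query is answer-guarded, a finite nonzero yield has the form $k^{\rho+o(1)}$. For inclusion dependencies and atomic queries, the exponents $\rho$ that occur are exactly the reals in $[0,1]$ that can be approximated within $2^{-n}$ in time $2^{O(n)}$. In this last setting the exponent can be computed to any precision, but it is undecidable whether it equals $1/2$.

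## 1. Introduction

An application that draws on Web services often needs only a page of answers. The services also return only a page of results per call. How large must their pages be for the application to fill its own?

**Example 1.1.** A messaging service has relations $\mathsf{User}(\mathit{id})$ and $\mathsf{Msg}(\mathit{from},\mathit{to})$. Inclusion dependencies (IDs) say that senders and recipients are users, and that every user has sent a message. The only access method takes no input and lists messages, at most $k$ of them. We ask for the users.

No plan finds them all. However, if the list is complete then it mentions every user, and otherwise its $k$ pairs mention at least $\lceil\sqrt k\rceil$ users. No better guarantee is possible, since the service may list messages within one group of that size. So the query with `LIMIT` $\ell$ can be implemented exactly when $\ell\le\lceil\sqrt k\rceil$.

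The *yield* $Y(k)$ is the largest $\ell$ for which some plan always returns at least $\ell$ answers, or all answers if there are fewer. This is the promise that a result-bounded method makes to its caller. The yield is thus the largest result bound that we can offer for a new service built on the existing ones.

**Example 1.2.** A travel service lists at most $k$ tuples of $\mathsf{Tour}(x,y,z)$. IDs say that the legs $(x,y)$, $(y,z)$, $(z,x)$ are in $\mathsf{Flight}$, and that every flight is the first leg of a tour. We ask for the flights. By the Loomis–Whitney inequality, $k$ tours contain at least $k^{2/3}$ flights. Taking all tours on $\lceil k^{1/3}\rceil$ cities shows that $Y(k)=\Theta(k^{2/3})$.

These examples suggest that the yield is a power of $k$, with an exponent given by a linear program. We confirm the first suggestion for a broad class of schemas and queries, and refute the second. For instance, there are a schema with only IDs and an atomic query for which guaranteeing $\ell$ answers takes pages of size $\ell^{\pi+o(1)}$.

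We first express the yield as the least size of a counterexample to answerability (Section 3). From this we derive a growth trichotomy for all TGDs (Section 4), and decidability for frontier-guarded TGDs (Section 5).

We then turn to the main results. Section 6 shows that the exponent exists and is computable, for frontier-guarded TGDs and answer-guarded queries. Section 7 determines exactly which exponents these queries have under IDs. It also shows that, under IDs and for queries with two atoms, we cannot decide whether pages of size $\ell$ give $\ell$ answers for all large $\ell$. Section 8 shows that one functional dependency breaks the trichotomy. Table 1 collects the results, and the longer proofs are in the appendix.

**Related work.** The closest work is that of Amarilli and Benedikt [1], who introduced result-bounded methods, building on work on access patterns and determinacy [7, 12, 17]. They study complete answers, for which the values of the bounds are irrelevant under TGDs. Our counterexamples are a quantitative form of their counterexamples to access monotonic-determinacy, and we reuse their blow-up construction. Limit clauses and top-$k$ queries have been studied from the viewpoint of efficient evaluation [9, 16]. We know of no earlier study of the number of answers that result-bounded methods guarantee under constraints.

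Our weights on values come from the bound of Atserias, Grohe and Marx [4], whose exponents are rational. Edge-cover bounds have recently been extended to Datalog [13]. Our lower bound on the yield adapts the technique of splitting a relation into nearly uniform parts [2], and takes limits in the spirit of coarse pseudofinite dimension [15].

Chen [11] recently proved that bag containment and linear information inequalities are undecidable, by a machine simulation that, like ours, penalizes local errors. We do not use that result. Our undecidability holds for a query without joins, and concerns a number that we can approximate. The form of our main theorem follows Hochman and Meyerovitch [14], who characterized the entropies of multidimensional shifts of finite type by a computability condition. Computation with perturbed real registers is studied in [3].

## 2. Preliminaries

**Data and queries.** An *instance* is a finite or infinite set of facts over a finite relational signature. Queries, constraints and plans contain no constants. Throughout, $Q$ is a conjunctive query (CQ) with $r\ge1$ distinct free variables, and $Q(I)$ is its set of answers on $I$. It is *answer-guarded* if one atom contains all free variables, and *atomic* if it has the form $T(x_1,\dots,x_r)$.

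**Integrity constraints.** A TGD has the form $\phi(\vec x)\to\exists\vec y\,\psi(\vec x,\vec y)$, with conjunctions of atoms as body and head. Variables occurring on both sides are *exported*. A TGD is *frontier-guarded* if one body atom contains all exported variables. It is an ID if each side is one atom without repeated variables. We use functional dependencies (FDs) and the chase as in [1].

**Access model.** A *schema* has a signature, a finite set $\Sigma$ of constraints, and finitely many *methods*. Each method has a relation and a set of *input positions*; the others are its *output positions*. Each method is declared *bounded* or *unbounded*.

An *access* is a method with a *binding* of its input positions to values. A fact of the method's relation *matches* the access if it agrees with the binding. Under the bound $k\ge 1$, a *valid output* consists of all matching facts, unless the method is bounded and more than $k$ facts match. In that case it consists of any $k$ of them. A *selection* on an instance chooses a valid output for each access.

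**Plans and yield.** Plans are the monotone plans of [1]. A plan is a finite sequence of commands that fill temporary tables, one of which is returned. A command either evaluates a positive relational algebra expression (possibly the empty table), or calls a method on all bindings in a table.

A plan *answers $Q$ up to $\ell$* if, on every $I\models\Sigma$ and for every selection, its output $O$ satisfies
$$O\subseteq Q(I)\qquad\text{and}\qquad |O|\ge\min(\ell,|Q(I)|).$$
The *yield* $Y(k)\in\mathbb N\cup\{\infty\}$ is the supremum of the $\ell\in\mathbb N$ for which such a plan exists under the bound $k$.

**Guarded negation.** The guarded negation fragment (GNF) is built from atoms and equalities using $\wedge$, $\vee$, $\exists$, and negations $A\wedge\neg\phi$ where the atom or equality $A$ contains all free variables of $\phi$. It expresses frontier-guarded TGDs. We use the following result, in which constants are allowed.

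**Theorem 2.1** ([6]; see [5, Theorem 2.2]). *Satisfiability of GNF is in 2EXPTIME, and every satisfiable GNF sentence has a finite model.*

**Computable reals.** A real is *E-computable* if a rational within $1/N$ of it can be computed in time polynomial in $N$. Equivalently, precision $2^{-n}$ takes time $2^{O(n)}$. Examples include all real algebraic numbers and $1/\pi$.

**Table 1.** Summary of results. Growth is stated for finite nonzero yields.

| Constraints | Queries | Growth of $Y(k)$ | Algorithms |
|---|---|---|---|
| TGDs | CQs | Eventually constant or polynomial (Thm. 4.1) | |
| Frontier-guarded TGDs | CQs | As above | Boundedness is 2EXPTIME-complete (Thm. 5.1) |
| Frontier-guarded TGDs | Answer-guarded | $k^{\rho+o(1)}$ (Thm. 6.2) | $\rho$ can be approximated (Thm. 6.3) |
| IDs | Answer-guarded or atomic | $\rho$ ranges over the E-computable reals in $[0,1]$ (Thm. 7.1) | $\rho=1/2$ is undecidable (Thm. 7.5) |
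| TGDs and one FD | CQs | Can be $\Theta(\log k)$ (Prop. 8.1) | |

## 3. Reducing to Counterexamples

A *scenario* is a triple $(I,J,D)$, where $I$ and $J$ satisfy $\Sigma$ and $D$ is a set of values. Think of $I$ as the true data, $D$ as the values that a plan may learn, and $J$ as another instance consistent with the facts that it retrieves. We use four terms.

- A fact is *visible* if it is in $I\cap J$ and all its values are in $D$.
- The *shown answers* are the tuples of $Q(J)\cap D^r$.
- A *missing answer* is a tuple of $Q(I)$ that is not shown.
- An access is *incomplete* if its binding lies in $D$ and some matching fact of $I$ is not visible.

**Definition 3.1.** A *$k$-counterexample* is a scenario with a missing answer in which every incomplete access uses a bounded method and is matched by at least $k$ visible facts. Its *size* is its number of shown answers.

**Theorem 3.2.** *If $\Sigma$ consists of TGDs and FDs, then $Y(k)$ is the least size of a $k$-counterexample, or $\infty$ if there is none of finite size.*

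*Proof.* Let $(I,J,D)$ be a $k$-counterexample of finite size $s$, and let a plan answer $Q$ up to $\ell$. There is a selection on $I$ that returns only visible facts for bindings in $D$. Each such output extends to a valid output on $J$, so it is contained in the output of a suitable selection on $J$.

By induction on the commands, each table computed on $I$ has its values in $D$ and is contained in the corresponding table on $J$. The output on $I$ therefore consists of shown answers. It is finite and omits the missing answer, so it has at least $\ell$ tuples. Hence $\ell\le s$.

Conversely, suppose that no plan answers $Q$ up to $\ell$. Let $\mathsf{PL}_n$ perform $n$ rounds, each calling every method on all bindings made of values retrieved so far. It then evaluates, on the retrieved facts, the union of all CQs with at most $n$ atoms that are contained in $Q$ under $\Sigma$. These CQs may repeat free variables. The plan returns only answers, and for a fixed selection its output grows with $n$.

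For every $n$, some instance and selection make $\mathsf{PL}_n$ return fewer than $\ell$ tuples and omit an answer $\vec c$. Represent a selection by one relation per method, holding the union of its outputs, and represent $\vec c$ by constants. Validity of the selection and failure of $\mathsf{PL}_n$ are then first-order conditions. By compactness, a single instance $I$, selection and tuple $\vec c$ work for all $n$.

Let $A$ be the set of facts retrieved by these plans, $D$ its set of values, and $O$ the union of their outputs. Then $|O|<\ell$ and $\vec c\notin O$. Let $J$ be the chase of $A$. As $A\subseteq I\models\Sigma$, the chase merges no two values of $D$.

Any $\vec d\in Q(J)\cap D^r$ is derived from a finite part of $A$ that contains its values. Read as a CQ with output $\vec d$, this part is contained in $Q$ under $\Sigma$, so $\vec d\in O$. Finally, all facts of $A$ are visible, and $A$ contains a valid output for every access with binding in $D$. Thus $(I,J,D)$ is a $k$-counterexample of size less than $\ell$. ∎

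In particular, $Y$ is nondecreasing.

## 4. Simplifying Result Bounds

Under TGDs, large pages either help at a polynomial rate or stop helping altogether. Let $a$ be the maximal arity of the signature.

**Theorem 4.1.** *If $\Sigma$ consists of TGDs, exactly one of the following holds:*

1. *$Y(k)=\infty$ for all $k$;*
2. *$Y$ is finite and eventually constant;*
3. *$k^{1/a}/r\le Y(k)\le Y(1)\,k^r<\infty$ for all $k$.*

*Moreover, if $Q$ can be answered up to $\ell\ge1$ under some bound, then it can under the bound $(r\ell)^a$.*

*Proof.* We use the blow-up of [1]. Replace each value $e$ of a scenario by $n(e)\ge1$ copies. A tuple of copies is a fact when its projection is, and a copy is in $D$ when its original is. An assignment satisfies a conjunction of atoms exactly when its projection does. So TGDs are preserved, and a tuple is shown, or missing, exactly when its projection is.

An incomplete access projects to an incomplete access. Each visible fact matching the latter lifts to $\prod n(e)$ visible facts matching the former, the product being over output positions. In a counterexample, an incomplete access has at least two matching facts, hence at least one output position.

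Taking $n(e)=k$ in a 1-counterexample gives $Y(k)\le Y(1)k^r$. So $Y$ is infinite everywhere or finite everywhere.

Now suppose that $Y(k)<k^{1/a}/r$ for some $k$. In a smallest $k$-counterexample, let $C$ be the set of values of shown answers. Then $|C|^a<k$, so:

> (∗) Every incomplete access is matched by a visible fact with an output value outside $C$.

Take $n(e)=1$ on $C$ and $n(e)=k'$ elsewhere. By (∗), this gives a $k'$-counterexample of the same size. Hence $Y(k')\le Y(k)$ for all $k'$. This proves the trichotomy, and taking $k=(r\ell)^a$ proves the last claim. ∎

## 5. Decidability of Answering up to a Limit

**Theorem 5.1.** *For CQs and frontier-guarded TGDs, the following problems are 2EXPTIME-complete:*

1. *given $k$ and $\ell$ in unary, whether $Y(k)\ge\ell$;*
2. *whether $Y$ is bounded by a finite constant.*

*Proof.* Describe a scenario using relations $R$ for $I$, relations $R'$ for $J$, and a unary relation $D$. Visibility and being shown are defined by positive existential formulas $\mathsf{Vis}_R$ and $\mathsf{Shown}$. Given a GNF formula $\psi_{\mathsf{mt}}$ for each bounded method, let $\Gamma[\psi]$ be the conjunction of:

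- $\Sigma$ and its primed copy;
- $Q(\vec c)\wedge\neg\mathsf{Shown}(\vec c)$, for fresh constants $\vec c$;
- for each method $\mathsf{mt}$ on $R$ with inputs $\vec x$, the following axiom, without the last disjunct if $\mathsf{mt}$ is unbounded:
$$R(\vec x,\vec y)\wedge\bigwedge_i D(x_i)\ \to\ \mathsf{Vis}_R(\vec x,\vec y)\vee\psi_{\mathsf{mt}}(\vec x).$$

This is expressible in GNF.

For (1), add a relation $\mathsf{Neq}$ with the axiom $\neg\exists z\,\mathsf{Neq}(z,z)$, and let $\psi_{\mathsf{mt}}(\vec x)$ be
$$\exists\vec y^{\,1}\cdots\vec y^{\,k}\ \bigwedge_i\mathsf{Vis}_R(\vec x,\vec y^{\,i})\wedge\bigwedge_{i<j}\bigvee_p\mathsf{Neq}(y^i_p,y^j_p).$$
With fresh constants $\vec d^{\,1},\dots,\vec d^{\,\ell-1}$, also add $\neg\exists\vec x\,(\mathsf{Shown}(\vec x)\wedge\bigwedge_j\bigvee_p x_p\ne d^j_p)$. Each inequality has one free variable, so the result is a GNF sentence of polynomial size. By Theorem 3.2, it is satisfiable exactly when $Y(k)<\ell$.

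For (2), add a unary relation $C$ and the axiom $\neg\exists\vec x\,(\mathsf{Shown}(\vec x)\wedge\bigvee_p\neg C(x_p))$. Let $\psi_{\mathsf{mt}}(\vec x)$ be $\exists\vec y\,(\mathsf{Vis}_R(\vec x,\vec y)\wedge\bigvee_p\neg C(y_p))$. If $Y$ is bounded, then (∗) gives a model. Conversely, if there is a model then there is a finite one, and blowing up its values outside $C$ shows that $Y$ is bounded.

For hardness we adapt a reduction from [1]. Containment $q\subseteq_\Sigma q'$ of Boolean CQs is 2EXPTIME-hard for guarded TGDs [8]. Add unary relations $U$ and $A$, and let the only methods be unbounded input-free methods on these two. Add the frontier-guarded TGDs $q'\to\exists z\,A(z)$ and $A(z)\to q$, and let $Q(x)=U(x)\wedge q$.

If the containment holds, then $q$ is equivalent to $\exists z\,A(z)$, so $Y=\infty$. Otherwise take $I_0\models\Sigma\wedge q\wedge\neg q'$ over the original signature. The scenario $(I_0\cup\{U(u)\},\{U(u)\},\{u\})$ shows that $Y=0$. ∎

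The sentence for (1) supplies finite counterexamples, and the first half of the proof of Theorem 3.2 uses only $I$ and $J$. Hence, for frontier-guarded TGDs, *the yield is the same if only finite instances are allowed*.

## 6. The Exponent for Guarded Constraints

To find the rate of growth, we let one value of weight $w$ stand for $k^w$ copies. Given weights $w(e)\in[0,1]$ on the values of a scenario, the *weight of a tuple* is the sum of the weights of its distinct values. A visible fact matching an access is *heavy* if its distinct values outside the binding have total weight at least 1.

**Definition 6.1.** A *weighted counterexample* is a scenario with weights and a missing answer, in which every incomplete access uses a bounded method and has a heavy fact. Its *cost* is the supremum of the weights of its shown answers, or 0 if there are none. The *exponent* $\rho$ is the infimum of these costs, or $\infty$ if there is no weighted counterexample.

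In Example 1.2, a visible tour through three cities of weight $1/3$ is heavy, and its flights weigh $2/3$.

**Theorem 6.2.** *If $\Sigma$ consists of frontier-guarded TGDs and $Q$ is answer-guarded, then*
$$\lim_{k\to\infty}\log_k\max(1,Y(k))=\rho .$$

The upper bound comes from blowing up a finite weighted counterexample. For the lower bound, we must extract weights from arbitrary $k$-counterexamples. We follow random outputs of incomplete accesses and record how widely each new value is distributed. Each step loses a polylogarithmic factor, and there may be infinitely many steps. We therefore let $k$ tend to infinity in local descriptions, and assemble a counterexample afterwards.

The same local descriptions give an algorithm.

**Theorem 6.3.** *Under the same hypotheses, given the schema, $Q$ and $N$, we can decide whether $\rho$ is finite and, if so, approximate it within $1/N$. For each fixed schema and query, a finite $\rho$ is E-computable.*

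Both theorems are proved in Appendix A.

## 7. Exponents for Inclusion Dependencies

Our main result is that IDs realize every exponent in $[0,1]$ that Theorem 6.3 permits.

**Theorem 7.1.** *For a real $\alpha$, the following are equivalent:*

1. *$\alpha$ is the exponent of an atomic query over a schema whose constraints are IDs;*
2. *$\alpha$ is the exponent of an answer-guarded CQ over such a schema;*
3. *$\alpha\in[0,1]$ and $\alpha$ is E-computable.*

We need three lemmas, proved in Appendix B. The first gives the range.

**Lemma 7.2.** *For IDs and answer-guarded CQs, a finite exponent is at most 1.*

**Payment programs.** The other two lemmas use a small programming language. A *program* has finitely many states and $d\ge1$ registers with values in $[0,1]$. Each state carries one instruction:

- **guess** $i$: put any value in register $i$ and go to a specified state;
- **or**: go to one of two specified states;
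- **and**: go to both of two specified states, each with a copy of the registers;
- **pay** $f$: stop and pay $f(\vec v)$, where $f$ is an affine function of the registers with rational coefficients.

A program begins by guessing every register. A *run* is a possibly infinite tree obtained by resolving all guesses and or-choices. Its *cost* is the supremum of its payments. The *value* of the program is the infimum of the costs of its runs.

A service can be made to execute a program. It guesses by distributing weight over the outputs of an incomplete access, and it resolves an or-choice by deciding which of two accesses to leave incomplete.

**Lemma 7.3.** *Let $0<c<c'<1$ be rationals with $c'\le2c$. Let $\Pi$ be a program whose payment functions map $[0,1]^d$ into $[0,1]$ and whose value $\alpha$ lies in $[c,c']$. From $\Pi,c,c'$ we can compute a schema with IDs and an atomic query of exponent $\alpha$.*

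Programs cannot enforce exact arithmetic, since a small error incurs only a small payment. They can nevertheless have any E-computable value in $[0,1]$. It matters that the constant below is independent of that value.

**Lemma 7.4.** *Every E-computable $\beta\in[0,1]$ is the value of a program whose payment functions map $[0,1]^d$ into $[-137,137]$. The program can be computed from an approximation algorithm for $\beta$ and its time bound.*

*Proof of Theorem 7.1.* Clearly (1) implies (2), and (2) implies (3) by Theorem 6.3 and Lemma 7.2. Assume (3).

For the endpoints, take a binary relation $R$ with a bounded input-free method, and IDs stating $U(x)\leftrightarrow\exists y\,R(x,y)$. The query $U(x)$ has yield 1 and the query $R(x,y)$ has yield $k$.

For $0<\alpha<1$, choose rationals $\gamma>0$ and $c$ with $138\gamma<\min(\alpha,1-\alpha)$ and $\alpha-\gamma\le c\le\alpha$. Apply Lemma 7.4 to $\beta=(\alpha-c)/\gamma$, and replace each payment $f$ by $c+\gamma f$. The new payments lie in $[0,1]$, and the new value is $\alpha$. Apply Lemma 7.3 with $c'=c+\gamma$. ∎

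**Undecidability.** The construction is effective, so the approximation in Theorem 6.3 cannot be replaced by an exact comparison.

**Theorem 7.5.** *Fix a rational $t\in(0,1)$. For IDs and atomic queries, it is undecidable whether $\rho=t$. It is also undecidable whether $Y(k)\ge k^t$ for all sufficiently large $k$.*

*Proof.* Given a Turing machine, let $\beta$ be $\frac12+2^{-h}$ if it accepts at step $h\ge1$, $\frac12-2^{-h}$ if it rejects at step $h\ge1$, and $\frac12$ if it never halts. Simulating $N$ steps approximates $\beta$ within $1/N$.

Fix a rational $\gamma>0$ with $138\gamma<\min(t,1-t)$, and put $c=t-\gamma/2$. As above, we compute a schema and query with $\rho=c+\gamma\beta$. Then $\rho>t$, $\rho<t$ or $\rho=t$ according to whether the machine accepts, rejects or runs forever. Deciding the first property would solve the halting problem. By Theorem 6.2, deciding the second would separate the accepting machines from the rejecting ones, which are recursively inseparable. ∎

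**Corollary 7.6.** *Under IDs, every E-computable $\alpha\ge0$ occurs in a yield $k^{\alpha+o(1)}$ of some CQ. Under IDs and for CQs with two atoms, it is undecidable whether $Y(k)\ge k$ for all sufficiently large $k$.*

*Proof.* The query $T(\vec x_1)\wedge\dots\wedge T(\vec x_s)$, on disjoint free variables, has the same counterexamples as $T(\vec x)$, with sizes raised to the power $s$. Use Theorem 7.1 for $\alpha/s$ with $s>\alpha$, and Theorem 7.5 with $t=1/2$ and $s=2$. ∎

## 8. Adding Functional Dependencies

The blow-up does not preserve FDs, and Theorem 4.1 does not extend to them.

**Proposition 8.1.** *There are a CQ and a schema with TGDs and one FD such that $\log_2k\le Y(k)\le2\lceil\log_2k\rceil+1$ for all $k$.*

*Proof.* Take the FD $1\to2$ on a binary relation $F$, and the TGDs
$$\begin{aligned}
S(s)\wedge S(t)&\to\exists u\,E(s,t,u), & E(s,t,u)&\to S(s)\wedge S(t),\\
E(s,t,u)\wedge E(t,v,u)&\to F(s,t), & S(s)&\to F(s,s).
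\end{aligned}$$
Thus $E$ colors the pairs over $S$, and for $s\ne t$ no color of $(s,t)$ appears on a pair $(t,v)$. There is a bounded input-free method on $S$, and an unbounded method on $E$ with inputs $s,t$. The query $Q(u)=\exists s\,t\,E(s,t,u)$ asks for the colors.

Consider the plan that accesses $S$, accesses $E$ on all retrieved pairs, and returns the colors. If $|S|\le k$, it returns every answer. Otherwise the $k$ retrieved elements have pairwise different sets of retrieved outgoing colors, so it returns at least $\log_2k$ colors.

For the upper bound, let $n=\lceil\log_2k\rceil$, let $S=\{0,1\}^{n+1}$, and let $F$ be the diagonal. Give all pairs $(s,s)$ the color $*$. For $s\ne t$, give $(s,t)$ the color $(i,s_i)$, where $i$ is the first position at which they differ. Let $I$ and $J$ both be this instance. Let $D$ contain the strings ending in 0, the color $*$, and the colors $(i,b)$ with $i\le n$. This is a $k$-counterexample of size $2n+1$, with missing answer $(n+1,0)$. ∎

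## 9. Summary and Conclusion

Under TGDs, the value of a result bound is irrelevant to complete answers, but it governs how many answers can be guaranteed. For frontier-guarded TGDs, we can decide whether a given page size meets a given limit, and whether every limit can be met. For IDs and answer-guarded queries, we have determined all possible exponents of growth.

We leave open whether the exponent exists for CQs that are not answer-guarded, and how the yield changes when plans may use difference. The IDs of Lemma 7.3 have a width that depends on the program. It would be interesting to know which exponents arise from unary IDs.

## References

1. A. Amarilli, M. Benedikt. When can we answer queries using result-bounded data interfaces? PODS 2018, arXiv:1706.07936. Journal version: *LMCS*, 2022, arXiv:1810.07822.
2. N. Alon, I. Newman, A. Shen, G. Tardos, N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European J. Combin.*, 2007.
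3. E. Asarin, A. Bouajjani. Perturbed Turing machines and hybrid systems. LICS 2001.
4. A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.*, 2013.
5. V. Bárány, M. Benedikt, B. ten Cate. Some model theory of guarded negation. *J. Symb. Log.*, 2018, arXiv:2005.06299.
6. V. Bárány, B. ten Cate, L. Segoufin. Guarded negation. *J. ACM*, 2015.
7. M. Benedikt, J. Leblay, B. ten Cate, E. Tsamoura. *Generating Plans from Proofs*. Morgan & Claypool, 2016.
8. A. Calì, G. Gottlob, M. Kifer. Taming the infinite chase. *JAIR*, 2013.
9. M. Carey, D. Kossmann. On saying "Enough already!" in SQL. SIGMOD 1997.
10. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM*, 1981.
11. R. Chen. Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.
12. A. Deutsch, B. Ludäscher, A. Nash. Rewriting queries using views with access patterns under integrity constraints. *TCS*, 2007.
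13. C. Fattebert, Z. Jiang, C. Koch, R. Pichler, Q. Wang. Size bound-adorned Datalog. PODS 2026, arXiv:2603.15425.
14. M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.*, 2010.
15. E. Hrushovski. On pseudo-finite dimensions. *Notre Dame J. Formal Logic*, 2013.
16. A. Marian, N. Bruno, L. Gravano. Evaluating top-k queries over Web-accessible databases. *TODS*, 2004.
17. A. Nash, L. Segoufin, V. Vianu. Views and queries: determinacy and rewriting. *TODS*, 2010.

## A. Proofs for Section 6: The Exponent for Guarded Constraints

In this appendix, $\Sigma$ consists of frontier-guarded TGDs and $Q$ is answer-guarded.

### A.1 Upper bound in Theorem 6.2

Let $\rho_N$ be the least cost of a weighted counterexample whose weights are multiples of $1/N$, or $\infty$ if there is none. Rounding weights up gives
$$\rho\le\rho_N\le\rho+r/N. \tag{1}$$

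**Lemma A.1.** *We can compute $\rho_N$ from the schema, $Q$ and $N$. If finite, it is attained by a finite weighted counterexample.*

*Proof.* We express $\rho_N\le j/N$, for $0\le j\le rN$, using $\Gamma[\psi]$ from Section 5 and new unary relations $W_1,\dots,W_N$.

Let $\psi_{\mathsf{mt}}$ say that some visible matching fact has pairwise distinct output values, all outside the binding, that lie respectively in $W_{i_1},\dots,W_{i_s}$ with $i_1+\dots+i_s\ge N$. Add an axiom saying that no shown answer has pairwise distinct values lying respectively in $W_{i_1},\dots,W_{i_s}$ with $i_1+\dots+i_s>j$. The inequalities are guarded by the matching fact in the first case, and by the guard of $Q$ in the second. So the sentence is in GNF.

A suitable weighted counterexample gives a model, with $W_i$ holding the values of weight $i/N$. Conversely, a model gives one by setting $w(e)=\max(\{0\}\cup\{i/N:W_i(e)\})$. Apply Theorem 2.1. ∎

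Suppose $\rho<\infty$. Take a finite weighted counterexample of cost $\rho_N$, with $s$ shown answers. Replace each value $e$ by $\lceil k^{w(e)}\rceil$ copies, all in $D$ if $e$ is. This time, lift each fact in all ways that use *one copy of each distinct value*.

The TGDs still hold. Indeed, a match of a body projects to a match in the original instance, where the head has witnesses. The exported values lie in one fact, so they include at most one copy of each value. Extend this choice of copies to the witnesses to lift the head.

A missing answer lifts, by choosing one copy of each value, to a missing answer. An incomplete access projects to an incomplete access, and its binding includes at most one copy of each value. A heavy fact then lifts to at least $\prod_e k^{w(e)}\ge k$ visible matching facts, where $e$ ranges over its values outside the binding. So we have a $k$-counterexample.

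Each shown answer projects to a shown answer. It also lies in one fact, since $Q$ is answer-guarded, and thus uses one copy per value. Hence $Y(k)\le s\,2^rk^{\rho_N}$. By (1), the upper limit in Theorem 6.2 is at most $\rho$.

### A.2 Local descriptions of weighted counterexamples

We use a weighted form of the usual tree unravelling for guarded logics [5, 6]. Let $m$ bound the arities and the number of variables of $Q$ and of each TGD.

Consider a tuple of at most $m$ distinct values in a scenario. Its *type* records:

- which positions hold values of $D$;
- for each conjunction of atoms over $m$ fixed variables, and each partial map from these variables to the positions, whether the map extends to a match in $I$, and whether it does in $J$.

We consider only types that occur in some scenario. There are finitely many. A type determines the types of all subtuples, including the empty one. It also determines the facts, visible facts, answers and shown answers over its positions.

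A *weighted type* also gives each position a weight in $[0,1]$. We say that $\tau'$ *continues* $\tau$ on a set $S$ of positions if an initial segment of $\tau'$ has the same weighted type as the restriction of $\tau$ to $S$.

A *pattern* is a set $\mathcal P$ of weighted types with the following properties.

- **(P1)** Some $\tau\in\mathcal P$ contains all the facts of a match of $Q$ in $I$ whose answer is not shown.
- **(P2)** Suppose that $\tau\in\mathcal P$ records a match of a TGD body in $I$, with the exported variables mapped onto a set $S$ of positions. Then some $\tau'\in\mathcal P$ continues $\tau$ on $S$ and contains facts of $I$ witnessing the head. The same holds for $J$.
- **(P3)** Suppose that $\tau\in\mathcal P$ contains a non-visible fact of $I$ that matches an access with binding in $D$. Let $S$ be the positions of the binding. Then the method is bounded, and some $\tau'\in\mathcal P$ continues $\tau$ on $S$ and contains a heavy fact for this access.

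The *cost* of a pattern is the supremum of the weights of shown answers in its types, or 0 if there are none.

**Lemma A.2.** *There is a weighted counterexample of cost at most $\kappa$ if and only if there is a pattern of cost at most $\kappa$. This remains true if weights are restricted to multiples of $1/N$.*

*Proof.* The weighted types that occur in a weighted counterexample form a pattern of no greater cost.

Conversely, given a pattern, build a tree of *bags*, each a tuple of distinct values labeled by a weighted type. The root is given by (P1). For each bag and each requirement in (P2) or (P3), add a child labeled $\tau'$ that shares the values at $S$ and has fresh values elsewhere. Let $I$, $J$, $D$ and the weights be those prescribed by the labels. The bags containing any given value form a connected subtree.

*Claim.* Let $h$ be a match in $I$ (or $J$) of a conjunction $\phi$ with at most $m$ variables, and let $B$ be a bag. The type of $B$ records a match of $\phi$ in $I$ (or $J$) agreeing with $h$ on the variables that $h$ sends into $B$.

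To prove this, assign each atom to a bag that supplies its image. Use induction on the size of the least subtree containing these bags and $B$. For each neighbor $B'$ of $B$ in that subtree, let $\phi_{B'}$ consist of the atoms assigned on its side.

By induction, the type of $B'$ records a match of $\phi_{B'}$ agreeing with $h$ on the variables sent into $B\cap B'$. The two types agree on $B\cap B'$, so the type of $B$ records it too. Now work in any scenario with a tuple of the type of $B$. By connectedness, a variable of $\phi_{B'}$ is sent into $B\cap B'$ if it occurs in another part of $\phi$ or is sent into $B$. So the matches of the parts combine with the atoms assigned to $B$. This proves the claim.

The exported values of a TGD match lie in one fact, hence in one bag. By the claim and (P2), the TGD is satisfied. By the claim, the answer given by (P1) is missing. An incomplete access has a non-visible matching fact in some bag, so (P3) supplies a heavy fact. Finally, a shown answer lies in one bag, and by the claim it is shown in the type of that bag. Its weight is thus at most $\kappa$. ∎

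### A.3 Lower bound in Theorem 6.2

Let $\beta=\liminf_k\log_k\max(1,Y(k))$, and assume it is finite. We construct a pattern of cost at most $\beta$, so that $\rho\le\beta$ by Lemma A.2.

Fix $k$-counterexamples $\mathcal C_k$ of size at most $k^{\beta+o(1)}$, for $k$ in an infinite set $K$. Call a weighted type $(\tau,w)$ *spread* if, for $k$ in some infinite subset of $K$, there is a finitely supported random tuple $X$ in $\mathcal C_k$, always of type $\tau$, such that
$$\max_{\vec b}\ \Pr[X_S=\vec b\,]\le k^{-w(S)+o(1)}\quad\text{for every set }S\text{ of positions}. \tag{2}$$
Here $w(S)$ is the total weight of $S$.

Inequality (2) survives dropping positions, appending positions of weight 0, and conditioning on an event of probability $k^{-o(1)}$. In particular, we can make constant any random label from a fixed finite set. To do so, condition on its most likely value, and pass to an infinite set of $k$ on which this value is the same.

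We show that the spread types form the desired pattern.

**Cost.** Suppose that a spread type has a shown answer whose set of positions is $S$. Then $X_S$ takes at most $k^{\beta+o(1)}$ values, so (2) gives $w(S)\le\beta$.

**(P1).** In each $\mathcal C_k$, list the values of a match of a missing answer, and give them weight 0. One type occurs for infinitely many $k$, and it is spread.

**(P2).** Restrict $X$ to $S$. For each outcome, choose witnesses for the head and append the new values with weight 0. Then make the resulting type constant.

**(P3).** Restrict $X$ to $S$. Each outcome of $X$ determines an incomplete access in $\mathcal C_k$. The method is therefore bounded, and at least $k$ visible facts match.

For each such fact, list its distinct values outside the binding as a tuple $\vec z$. Label the fact by the type of $(X,\vec z)$ and by the way its arguments are taken from this tuple. The number of labels is at most a constant $c_0$. For each outcome of $X$, choose $s=\lceil k/c_0\rceil$ facts with a common label, and make that label constant by conditioning $X$. The chosen facts give $s$ different tuples $\vec z$ of a fixed length $n$. Given $X$, draw $Z=(Z_1,\dots,Z_n)$ uniformly from them.

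For an outcome $(\vec x,\vec z)$, put
$$p_i=\Pr[Z_i=z_i\mid X=\vec x,\ Z_{<i}=\vec z_{<i}],\qquad e_i=\lfloor\log_2(1/p_i)\rfloor .$$
As $\prod_ip_i=1/s$, we have $0\le e_i\le\log_2k$ and $\sum_ie_i\ge\log_2s-n$. Let $(\bar e_i)_i$ be the most likely value of $(e_i)_i$, and let $\mathcal E$ be the event that it occurs. Then $\Pr[\mathcal E]\ge(1+\log_2k)^{-n}$. Pass to an infinite set of $k$ on which each $\bar e_i/\log_2k$ converges, say to $u_i$. We have $u_i\in[0,1]$ and $\sum_iu_i\ge1$.

Given $X$ and $Z_{<i}$, and for any value $b$, the event "$Z_i=b$ and $e_i=\bar e_i$" has conditional probability at most $2^{-\bar e_i}$. Revealing the coordinates in order gives, for all sets of positions $S_1,S_2$,
$$\Pr[X_{S_1}=\vec b,\ Z_{S_2}=\vec b',\ \mathcal E]\le\Pr[X_{S_1}=\vec b\,]\prod_{i\in S_2}2^{-\bar e_i}.$$
Divide by $\Pr[\mathcal E]=k^{-o(1)}$. Conditioned on $\mathcal E$, the tuple $(X,Z)$ satisfies (2), with the old weights on $X$ and the weights $u_i$ on $Z$. Its weighted type is spread, continues $\tau$ on $S$, and contains a heavy fact. This completes the proof of Theorem 6.2. ∎

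### A.4 Proof of Theorem 6.3

The first statement follows from Lemma A.1 and (1). For the second, fix the schema and query, so that the finite set of types can be built into the algorithm.

There are $O(N^m)$ weighted types with weights that are multiples of $1/N$. To test whether $\rho_N\le j/N$, start with those whose shown answers weigh at most $j/N$. Repeatedly delete any type for which (P2) or (P3) fails in the current set, and finally test (P1). No member of a pattern of cost at most $j/N$ is ever deleted, so the test is correct by Lemma A.2. Trying all $j\le rN$ computes $\rho_N$ in time polynomial in $N$, and (1) concludes. ∎

## B. Proofs for Section 7: Exponents for Inclusion Dependencies

### B.1 Proof of Lemma 7.2: Exponents are at most one

We follow the existence-check construction of [1]. Take a weighted counterexample and reset all weights to 0. Each incomplete access has a visible matching fact and an output position. For each such access, create a matching fact $F$ with distinct fresh output values, one of weight 1 and the others of weight 0. Chase $\{F\}$ on its own, using fresh values of weight 0. Add all these facts to both $I$ and $J$, and all fresh values to $D$.

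IDs are preserved by unions, so this is a scenario. All new facts are visible. Hence every incomplete access was already incomplete, and now has a heavy fact.

Each $F$ maps to a matching fact of the old $J$, and this map extends to the chase of $\{F\}$. So the new $J$ has a homomorphism to the old one that fixes old values, and the missing answer remains missing. Every fact has weight at most 1. As $Q$ is answer-guarded, so does every shown answer. ∎

### B.2 Proof of Lemma 7.3: From programs to schemas

**Payments.** Every payment function can be written as
$$f(\vec v)=\sum_{i=1}^d\big(a_iv_i+\bar a_i(1-v_i)\big),\qquad a_i,\bar a_i\in\mathbb Q\cap[0,1]. \tag{3}$$
Indeed, $f-\min f$ is a nonnegative combination of terms $v_i$ and $1-v_i$ whose coefficients sum to $\max f-\min f$. Add $\min f$ to both $a_1$ and $\bar a_1$.

Let $M$ be a common denominator of $c$ and all these coefficients. Choose $r>2Md$ with $(r-1)/(r+1)\ge c'$. The query is $T(x_1,\dots,x_r)$.

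**Building blocks.** Every relation has an unbounded method with all positions as inputs. So, in a weighted counterexample, a fact of $I$ is visible exactly when its values lie in $D$. We use three blocks, with fresh auxiliary relations $G,H,V$ for each use. Below, $\vec u$ is a tuple of distinct variables from $\vec x$.

- A *step* from $P(\vec x)$ to $P'(\vec u,\vec t)$, where $\vec t$ is a nonempty tuple of new variables, consists of the IDs
$$P(\vec x)\to\exists\vec t\,G(\vec x,\vec t),\qquad G(\vec x,\vec t)\to P'(\vec u,\vec t)$$
and an unbounded method on $G$ with inputs $\vec x$.
- A *charge* of $\vec u$ at $P$, where $|\vec u|<r$, is a step to $T(\vec u,\vec t)$.
- An *offer* of width $n$ at $P(\vec x)$ consists of the IDs
$$P(\vec x)\to\exists y_1\cdots y_n\,H(\vec x,\vec y),\qquad H(\vec x,\vec y)\to V(\vec x,\vec y)$$
and a bounded method on $V$ with inputs $\vec x$.

**The schema.** Each state $q$ has a relation $S_q(\vec z,\vec g,t)$. Here $\vec z$ has length $r+1$, and $\vec g$ has one block per register, made of two halves of length $M$.

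There is also a relation $\mathsf{Init}$ of arity $r+1$, with a bounded input-free method. We add the ID $T(\vec x)\to\exists y\,\mathsf{Init}(\vec x,y)$, and a step from $\mathsf{Init}(\vec z)$ to $S_{q_0}(\vec z,\vec g,t)$, where $q_0$ is the initial state and $\vec g,t$ are new.

All other steps to a state relation keep $\vec z$ and $\vec g$, unless stated otherwise, and use a new $t$. The instruction of $q$ is translated as follows.

- **and** with successors $q_1,q_2$. Add steps from $S_q$ to $S_{q_1}$ and $S_{q_2}$.
- **guess** $i$ with successor $q_1$. Add an offer of width $2M$ at $S_q$, with relations $H,V$ and new variables $\vec y$. At $H$, charge every subtuple of $\vec z$ of length $r-1$. Add a step from $V$ to $S_{q_1}$ that replaces block $i$ by $\vec y$.
- **or** with successors $q_1,q_2$. Add an offer of width $M$ at $S_q$, with $H_1,V_1,\vec y_1$. Add another of width $M$ at $V_1$, with $H_2,V_2,\vec y_2$. Add steps from $H_1$ to $S_{q_1}$ and from $H_2$ to $S_{q_2}$. At $V_2$, charge every subtuple made of $cM$ variables of $\vec y_1$ and $cM$ variables of $\vec y_2$.
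- **pay** $f$. At $S_q$, charge every subtuple of $\vec g$ that has, for each $i$, exactly $a_iM$ variables from the first half of block $i$ and $\bar a_iM$ from the second half.

**The exponent is at least $\alpha$.** Suppose that a weighted counterexample has cost $\kappa<\alpha$. We build a run of cost at most $\kappa$, which is a contradiction. We follow visible facts, using two observations.

First, a step from a visible fact leads to a visible fact, since the method on $G$ is unbounded. So every tuple charged at a visible fact is part of a shown answer and has weight at most $\kappa$.

Second, at an offer from a visible fact, either the access on $V$ is incomplete and has a heavy fact, or the $H$-fact required by the IDs is visible.

To handle repeated values, we attach a *credit* to each position of the facts that we follow. In a heavy fact, the first occurrence of each value outside the binding is credited with its weight. All other new positions get credit 0, and exported variables keep their credit. The binding of an offer includes all previous positions, so positions of positive credit always hold distinct values. Hence a charged tuple has total credit at most $\kappa$. We also use averaging: among $n$ positions with total credit $s$, some $j$ positions have total credit at least $js/n$.

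The missing answer is a non-visible $T$-fact, so it has a value outside $D$. The input-free access on $\mathsf{Init}$ is therefore incomplete. Its heavy fact leads to a visible $S_{q_0}$-fact in which $\vec z$ has credit at least 1. From a visible $S_q$-fact we proceed as follows.

- At **and**, follow both steps.
- At **guess** $i$, a visible $H$-fact would give a charge of credit at least $(r-1)/(r+1)\ge\alpha$. So there is a heavy $V$-fact, and we follow it. Let $v_i$ be the minimum of 1 and the credit of the first half of the new block. The two halves then have credit at least $v_i$ and $1-v_i$.
- At **or**, go to $q_1$ if the $H_1$-fact is visible. Otherwise follow a heavy $V_1$-fact. A heavy $V_2$-fact would now give a charge of credit at least $2c\ge\alpha$. So the $H_2$-fact is visible, and we go to $q_2$.
- At **pay** $f$, every register has been guessed. By (3) and averaging in each half-block, some charge has credit at least $f(\vec v)$. Hence $f(\vec v)\le\kappa$.

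**The exponent is at most $\alpha$.** Take a run of cost $\kappa\ge\alpha$. We build a weighted counterexample of cost at most $\kappa$. It has $I=J$, and $D$ contains all values except a single value $\bot$.

Start with $T(\bot,\dots,\bot)$ and one $\mathsf{Init}$-fact on fresh values of total weight 1. Close under the IDs, choosing witnesses as follows.

- For a fact containing $\bot$, and for the ID from $T$ to $\mathsf{Init}$, use $\bot$ for all witnesses. Every fact derived from a fact containing $\bot$ then contains $\bot$, because steps keep their new variables.
- For a step from a $\bot$-free fact, use fresh values of weight 0.
- For an offer from a $\bot$-free fact $P(\vec b)$, either *disclose* or *truncate*. To disclose, use fresh witnesses of weight 0. To truncate, use $\bot$ for all witnesses, and add one more fact $V(\vec b,\vec b')$ with fresh values $\vec b'$ of total weight 1.

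The run dictates these choices. When it guesses $v$, truncate, with weights $v/M$ on the first half of the new block and $(1-v)/M$ on the second. When it chooses $q_j$ at an or-state, disclose offer $j$ and truncate the other offer, with weights $1/M$. The $\bot$-free state facts then correspond one-to-one to the nodes of the run.

The only incomplete accesses are the input-free access on $\mathsf{Init}$ and the accesses of truncated offers. They are bounded and have heavy facts. The answer $(\bot,\dots,\bot)$ is missing.

The $H$-facts of guess-states contain $\bot$, so their charges are not shown. Every shown answer therefore comes from an or-node, where it has weight $c\le\kappa$, or from a pay-node, where it has weight $f(\vec v)\le\kappa$ by (3). ∎

### B.3 Proof of Lemma 7.4: From reals to programs

The program guesses a bid $\theta$ and checks, at every precision, that $\theta$ is not much below $\beta$. A run with small errors can corrupt the fine checks, but the coarser ones remain reliable.

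**A counter machine.** In time polynomial in $N$, we can compute an integer $g(N)\in[0,N]$ with
$$\beta-2/N\le g(N)/N\le\beta .$$
Polynomial time equals alternating logarithmic space [10]. So an alternating machine using space $O(\log N)$, and halting on every branch, checks whether a given $j\le N$ equals $g(N)$. For $N=2^n\ge2$, the standard simulation stores its tapes in a fixed number of counters ranging over $\{0,\dots,N\}$.

We thus effectively obtain an alternating counter machine $\mathcal A$ whose counters start at 0. Its instructions are and-branching, or-branching, increment, decrement, the tests "$=0$" and "$=N$", and acceptance. A branch fails if a test fails or a counter leaves its range, and there are no infinite branches. The machine raises its first counter to a value of its choice, passes through a state $\mathsf{report}$, and then accepts exactly when that value is $g(N)$.

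**The program.** The registers are the bid $\theta$, a unit $u$, a scratch register $y$, and one register $x_i$ per counter. After the initial guesses, $\theta$ never changes. Side branches are opened with **and**. We use the following abbreviations.

- *Stop* means: pay $\theta$.
- *Assert $L\le0$* means: pay $\theta+68L$ on a side branch, and continue. An equality is asserted as two inequalities.
- *$x:=e$* means: guess $y$, assert $y=e$, guess $x$, assert $x=y$.

The program first stops on a side branch and sets $u:=1/2$. It then repeats the following *round* forever: simulate $\mathcal A$ on a side branch, and set $u:=u/2$.

A simulation sets each $x_i:=0$ and follows the branching of $\mathcal A$. The tests become assertions $x_i=0$ and $x_i=1$. At $\mathsf{report}$ it asserts $x_1\le\theta$, and on acceptance it stops. Increment and decrement become $x_i:=x_i\pm u$, followed by the *grid check* for $x=x_i$ on a side branch.

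The grid check is a loop that chooses, at each pass, between two options:

1. Assert $u=1$. Then assert $x=0$ or assert $x=1$. Then stop.
2. Set $u:=2u$. Then set $x:=2x$ or set $x:=2x-1$. Then repeat.

Every asserted form has $|L|\le2$ on the unit cube, so all payments lie in $[-137,137]$.

**The value is at most $\beta$.** Guess $\theta=\beta$ and perform all assignments exactly. In round $n$ we have $u=1/N$ for $N=2^n$. Follow an accepting computation of $\mathcal A$, storing a counter value $j$ as $j/N$. In each grid check, double $n$ times, subtracting 1 when $x>1/2$, and then exit. All assertions hold, so the run has cost $\beta$.

**The value is at least $\beta$.** Take any run, and write its cost as $\theta+34\varepsilon$. The first side branch ensures $\varepsilon\ge0$. Every asserted form satisfies $L\le\varepsilon/2$, so every assignment has error at most $\varepsilon$. By induction, $|u-2^{-n}|\le2\varepsilon$ at the start of round $n$.

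Fix a round with $N=2^n$ and $8\varepsilon\le1/N$.

*Claim.* At the start of each grid check in this round, $x$ is within $\varepsilon$ of $j'/N$ for some integer $0\le j'\le N$.

To prove this, let $u^{(i)},x^{(i)}$ be the values after $i$ doublings. Summing the errors geometrically gives, for some integer $0\le b<2^i$,
$$|u^{(0)}-2^{-i}u^{(i)}|\le(1-2^{-i})\varepsilon,\qquad |x^{(0)}-2^{-i}(x^{(i)}+b)|\le(1-2^{-i})\varepsilon .$$
Since $u^{(0)}\ge1/N-2\varepsilon>\varepsilon$ and $u^{(i)}\le1$, the loop must exit after some number $i$ of doublings. The final assertions give $|u^{(0)}-2^{-i}|\le\varepsilon$ and $|x^{(0)}-j'2^{-i}|\le\varepsilon$ for some integer $0\le j'\le2^i$. Then $|2^{-i}-2^{-n}|\le3\varepsilon<2^{-n-1}$, so $i=n$. This proves the claim.

We now show by induction along the simulation that no branch of $\mathcal A$ fails, and that a register representing the counter value $j$ is within $\varepsilon$ of $j/N$. This holds initially.

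After an increment or decrement, the register is within $4\varepsilon$ of $(j\pm1)/N$. By the claim, it is also within $\varepsilon$ of some $j'/N$ with $0\le j'\le N$. As $5\varepsilon<1/N$, we get $j'=j\pm1$. The counter is thus in range, and the error is again at most $\varepsilon$. At a test, $j/N$ is within $2\varepsilon<1/N$ of the asserted value, so the test succeeds.

As $\mathcal A$ has no infinite branch, the simulation follows an accepting computation. It therefore reports $g(N)$, and the assertion at $\mathsf{report}$ gives
$$\beta\le g(N)/N+2/N\le\theta+2\varepsilon+2/N. \tag{4}$$

If $\varepsilon=0$, let $N$ tend to infinity in (4). If $0<\varepsilon\le1/16$, apply (4) to the power of two $N\ge2$ with $8\varepsilon\le1/N<16\varepsilon$. If $\varepsilon>1/16$, then $34\varepsilon>1\ge\beta$. In every case $\beta\le\theta+34\varepsilon$, which is the cost of the run. ∎
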